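# Bordering a Continuum of Rows to Satisfy the Haar Condition

Claude

*Autonomous unpublished manuscript*

**§ 1. Introduction.** The following problem is treated here: given a matrix whose rows $A(t)=(f_1(t),\dots,f_n(t))$ depend continuously upon $t\in[a,b]$, adjoin (if possible) finitely many continuous columns so that the Haar condition holds, and determine how many are required. It is suggested by a remark of CHENEY and GOLDSTEIN. Their matrices may have non-denumerably many rows, and several of their algorithms presuppose the Haar condition. In [*1*, § 12] they show that if the rows are finite or denumerable in number, and every $n+1$ of them have rank $n$, then *one* column suffices. The proof consists in avoiding a denumerable set of roots, and is not available for a continuum.

Suppose that the columns are independent and that no row vanishes. It is proved in § 9 that a bordering exists if and only if $[a,b]$ can be cut into finitely many pieces inside each of which the Haar condition already holds. In § 13 it is proved that under the rank hypothesis of Cheney and Goldstein a bordering always exists, and that for $n\geqq2$ the total number of columns required in the worst case lies between
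$$2+\tfrac14(n-2)(n-3)\qquad\text{and}\qquad 2n^2-1 .$$
Thus the single column is replaced by a number of exact order $n^2$. The constant is not determined. If the hypothesis is weakened from $n+1$ rows to $n+2$, or if a vanishing row is admitted, there may be no bordering at all (§ 14).

A problem on curves is included by taking $f_1=1$. A curve in $E_d$ is called convex if it meets each hyperplane for at most $d$ values of the parameter. By § 9, a curve which lies in no hyperplane is the projection of a convex curve if and only if it consists of finitely many convex arcs.

Several related questions have been studied. The embedding of a *single* function in a Haar space was considered by KURSHAN-GOPINATH [*2*] and ZALIK [*3*]. That a column can be adjoined to a matrix which already satisfies the Haar condition was proved by ZIELKE [*4*] and ZALIK [*5*]; § 7 is a version of this with a bound on the interpolants. For finite ordered sets, GALASHIN's counterexample to a conjecture of LAM (see [*6*, Example 4.2]) gives, by duality, a $6\times3$ matrix whose column space has at most three sign changes but lies in no totally positive subspace of dimension four. I know of no earlier criterion for spaces of arbitrary dimension, nor of a bound in either direction on the growth of the number of columns. The auxiliary §§ 4—6 follow BÁRÁNY-MATOUŠEK-PÓR [*7*], who proved that a curve meeting each hyperplane at most $d+1$ times splits into a bounded number of convex arcs; their argument is reworked because a linear count is needed. The lower bound uses a theorem of SALDANHA-SHAPIRO-SHAPIRO [*8*].

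**§ 2. Nomenclature.** Let $M$ denote the span of $f_1,\dots,f_n$ in $C[a,b]$, assumed to have dimension $n$. A space of dimension $p$ is *Haar on* a set $J$ if none of its non-zero elements has $p$ zeros in $J$. The *rank condition* on $M$ is the requirement that no non-zero element have more than $n$ zeros; equivalently, every $n+1$ rows have rank $n$. A *common zero* of $M$ is a point where $A(t)=0$. The least dimension of a subspace of $C[a,b]$ which contains $M$ and is Haar on $[a,b]$ is written $h(M)$, with $h(M)=\infty$ if there is none.

For a finite sequence $y$, the notation $\operatorname{var}y$ denotes the number of changes of sign, zeros being discarded. A function *alternates* at a set of points if its values there are non-zero and alternate in sign. The notation $\chi(P)$ stands for $1$ if $P$ is true and $0$ otherwise.

**§ 3. Lemmas.** In *A* and *B*, let $U$ be a $p$-dimensional space of continuous functions which is Haar on an interval $X$.

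*A.* For a basis $u_1,\dots,u_p$, the determinant of $(u_i(t_j))$ has one sign for all $t_1<\dots<t_p$. Hence a non-zero element with $p-1$ zeros changes sign at each of them which is interior to $X$. For a set $Z$ of $p$ points, let $I_Zf$ be the element of $U$ agreeing with $f$ on $Z$. For $Y=\{t_0<\dots<t_p\}$ put
$$\lambda_Y(f)=f(t_p)-(I_{Y\setminus t_p}f)(t_p).$$
The coefficients of $f(t_0),\dots,f(t_p)$ in $\lambda_Y$ alternate in sign, the last being $1$. Every functional supported on $Y$ which annihilates $U$ is a multiple of $\lambda_Y$. The span of $U$ and $g$ is a Haar space of dimension $p+1$ if and only if $\lambda_Y(g)\neq0$ for all $Y$. These facts are standard; see [*9*].

*B.* If $Y\subset F\subset X$ with $F$ finite, then $\lambda_Y$ is a non-negative combination of functionals $\lambda_{Y'}$ in which $Y'$ consists of consecutive points of $F$.

Proof. If $Y$ is not consecutive, fill one of its gaps to obtain $Y^*=\{t_0<\dots<t_{p+1}\}$. Then $\lambda_Y$ is a combination of $\lambda_{Y^*\setminus t_0}$ and $\lambda_{Y^*\setminus t_{p+1}}$. Comparison at $t_0$ and $t_{p+1}$ shows that both coefficients are positive. Now use induction on the number of points of $F$ between the ends of $Y$. The argument goes back to Popoviciu.

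*C.* For $0\neq y\in E_N$ and $\tau>0$ put $\hat y(t)=\sum_l y_le^{-\tau(t-l)^2}$. Then $\hat y$ has at most $\operatorname{var}y$ real zeros, counting multiplicities, and $\hat y(l)\to y_l$ as $\tau\to\infty$. The first assertion is DESCARTES' rule applied to $e^{\tau t^2}\hat y(t)$, a polynomial in $e^{2\tau t}$.

*D.* Consider a linear differential equation $y^{(D)}+p_1y^{(D-1)}+\dots+p_Dy=0$, with $D\geqq3$ and continuous real coefficients. Suppose that each non-trivial solution has at most $D-1$ zeros on an interval, counting multiplicities. Then the Wronskian of any two independent solutions has at most $2(D-2)$ zeros there. This is Theorem 1 of [*8*].

**§ 4. Lemma.** Let $A$ be an $N\times n$ matrix, $N\geqq n$, with no singular $n\times n$ submatrix. Let $\sigma(I)$ be the sign of the minor on the rows $I$, taken in their natural order. Of the following statements, (i) and (ii) are equivalent and imply (iii).

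(i) $\operatorname{var}Ax\leqq n$ for all $x$.

(ii) For each set $Z$ of $n-1$ rows, the sequence $\sigma(Z\cup i)$, $i\notin Z$, changes sign at most once.

(iii) The values of $\sigma$ on the successive runs of $n$ consecutive rows change sign at most $n$ times.

Proof. Take any $n+2$ rows, renumber them $1,\dots,n+2$, and divide them into a set $Z$ and three rows $i_1<i_2<i_3$. Exactly $i_l-l$ members of $Z$ precede $i_l$. Hence if $x\neq0$ is orthogonal to the rows $Z$, the sign of $(Ax)_{i_l}$ is $\pm(-1)^{i_l-l}\sigma(Z\cup i_l)$, the ambiguous sign being independent of $l$. Thus the three values $\sigma(Z\cup i_l)$ alternate if and only if $(-1)^i(Ax)_i$ has one sign on $i_1,i_2,i_3$.

(i)→(ii). If the three values alternate, perturb $x$ so that $(-1)^i(Ax)_i$ has this same sign on $Z$, whose rows are independent. Then $\operatorname{var}Ax\geqq n+1$.

(ii)→(i). If some $Ax$ alternates on $n+2$ rows, the pointed cone $\{x:(-1)^i(Ax)_i\geqq0,\ 1\leqq i\leqq n+2\}$ has an extreme ray. This ray is orthogonal to exactly $n-1$ of the rows, and the other three violate (ii).

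(ii)→(iii). We prove this for any sign function with property (ii), by induction on $n$. The case $n=1$ is (ii) itself. Let $\omega$ be the last row. Then $\sigma'(Z)=\sigma(Z\cup\omega)$ has property (ii) on the remaining rows, with $n-1$ in place of $n$. Suppose that two successive runs $i\cup Z$ and $Z\cup i'$ have opposite signs. By (ii), $\sigma'(Z)=\sigma(Z\cup i')$. Thus $s$ changes of sign for $\sigma$ furnish $s$ runs $Z$ on which $\sigma'$ alternates, whence $s-1\leqq n-1$.

**§ 5. Lemma.** Suppose that $M$ has no common zero, and that each non-zero element has finitely many zeros in $(c,d)$. If $M$ is not Haar on $[c,d)$, or not Haar on $(c,d]$, then some element of $M$ alternates at $n+1$ points of $(c,d)$. In particular, if $M$ is Haar on $(c,d)$, it is Haar on both half-open intervals.

Proof. Let $f\neq0$ have $n$ zeros in the half-open interval. Select $g\in M$ vanishing at none of them, and consider $f+\varepsilon g$ and $f-\varepsilon g$ for small $\varepsilon>0$. Near an interior zero where $f$ changes sign, both functions change sign. Near any other interior zero, one of them changes sign twice. Near a zero at the end point, one of them changes sign once. The total is at least $2n-1$, so one of the two has $n$ changes of sign in $(c,d)$.

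**§ 6. Lemma.** Suppose that $M$ has no common zero, and that no non-zero element has more than $n$ zeros in $(a,b)$. Then $(a,b)$ can be cut into at most $n+1$ open intervals on each of which $M$ is Haar.

Proof. Call an open interval *bad* if $M$ is not Haar on it. A bad interval contains the closure of a smaller bad interval. We show first that there cannot be $n+1$ disjoint bad intervals.

Suppose that there are. By § 5, select in each of them $n+1$ points at which some element of $M$ alternates. Select a final group of $n$ points of $(a,b)$ to the right of all these. Moving the points slightly, one at a time, so as to avoid finitely many zeros, we may assume that any $n$ of the corresponding rows are independent.

Within each of the first $n+1$ groups, the $n\times n$ minors take both signs. For otherwise the linear relation among the $n+1$ rows would have alternating coefficients, and no element could alternate there. We may therefore retain $n$ points from each group in such a way that the $n+2$ resulting minors alternate in sign. The matrix of the retained rows satisfies (i) of § 4 and violates (iii), a contradiction.

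Now put $c_0=a$, and let $c_{j+1}$ be the largest $t\in[c_j,b]$ for which $(c_j,t)$ is empty or not bad. Suppose $c_{n+1}<b$. Then $(c_n,b)$ is bad, and contains a bad interval with left end $e>c_n$. Hence $(c_{n-1},e)$ is bad, and contains a bad interval with left end $e'>c_{n-1}$. Continuing, we obtain $n+1$ disjoint bad intervals. Thus $c_{n+1}=b$.

**§ 7. Lemma.** Let $U$ be a Haar space of dimension $p\geqq2$ on a compact interval $X'$, and let $X\neq X'$ be a compact non-degenerate subinterval. There exist $g_1,g_2,\ldots\in C(X')$ with the following properties, where $U_j$ is the span of $U,g_1,\dots,g_j$ and $U_0=U$.

(i) $U_j$ is a Haar space of dimension $p+j$ on $X'$.

(ii) For fixed $l>j\geqq0$, the interpolants of $g_l$ from $U_j$, at all sets of $p+j$ nodes in $X$, form a bounded set.

Proof. It suffices to construct $g=g_1$ with bounded interpolants from $U$, and then to repeat the construction. Indeed, interpolation from $U_j$ may be performed by first interpolating from $U_{j+1}$ with one more node, so (ii) follows by induction on $l-j$. By reflection, assume that $X'$ has points to the right of $X$.

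Let $s$ be interior to $X'$. For a set $W$ of $p-1$ points near $s$, let $\varphi_W\in U$ have supremum norm $1$, vanish on $W$, and be positive to the right of $W$. Let $\varphi$ be a limit of $\varphi_W$ along a sequence of sets $W$ shrinking to $s$. Then $\|\varphi\|=1$, $\varphi(s)=0$, and $\varphi\geqq0$ to the right of $s$. Define the continuous function $\gamma_s$ to be $0$ for $t\leqq s$ and $\varphi$ for $t\geqq s$.

(1) *$\lambda_Y(\gamma_s)\geqq0$ for all $Y$.* By continuity we may assume $s\notin Y$. Take $W$ so close to $s$ that no point of $Y$ lies in the convex hull of $W\cup s$. Let $\gamma$ equal $\varphi_W$ to the right of $W$, and $0$ elsewhere. Let $Y'$ consist of $p+1$ consecutive points of $Y\cup W$. On $Y'$ the function $\gamma$ agrees with $0$ or with $\varphi_W$, unless $Y'$ consists of $W$ and one point on each side. In that case $\lambda_{Y'}(\gamma)>0$. By § 3 B, $\lambda_Y(\gamma)\geqq0$. Now pass to the limit.

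(2) *$\varphi(t)>0$ for $t>s$.* If $\varphi(t)=0$, apply (1) to a set consisting of $p-1$ points to the left of $s$, a point $t'\in(s,t)$, and $t$. The coefficient at $t'$ is negative, so $\varphi(t')\leqq0$. Thus $\varphi$ vanishes on $(s,t)$, which is impossible.

(3) *$0\leqq(I_Z\gamma_s)(t)\leqq1$ if $Z\subset X$ and $t$ is to the right of $X$.* The upper bound follows from (1) with $Y=Z\cup t$. For the lower bound, let $Z'$ result from $Z$ by replacing its largest point $z$ by a new, smaller point of $X'$. The functional $f\mapsto(I_Zf-I_{Z'}f)(t)$ annihilates $U$ and is supported on $Z\cup Z'$. Its coefficient at $z$ is the value at $t$ of the element of $U$ which equals $1$ at $z$ and vanishes on $Z\setminus z$, and this is positive. So the functional is a positive multiple of $\lambda_{Z\cup Z'}$, and the replacement does not increase $(I_Z\gamma_s)(t)$. Repeated replacements bring all nodes to the left of $s$, where the interpolant is zero.

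Put $g=\sum_{i\geqq1}2^{-i}\gamma_{s_i}$, the $s_i$ being dense in the interior of $X'$. Given $Y$, some $s_i$ lies between its last two points, and then $\lambda_Y(\gamma_{s_i})>0$ by (2). Hence $\lambda_Y(g)>0$, proving (i). By (3), the functions $I_Zg$ are uniformly bounded on a non-degenerate interval. They therefore form a bounded subset of $U$.

**§ 8. Lemma.** Let $a<c<b$, and suppose that no non-zero element of $M$ vanishes throughout $[a,c]$ or throughout $[c,b]$. Let $U$ and $V$ be Haar spaces, of dimensions $p\geqq2$ and $q\geqq2$, on compact intervals which properly contain $[a,c]$ and $[c,b]$ respectively. Suppose that each element of $M$ agrees on $[a,c]$ with an element of $U$, and on $[c,b]$ with an element of $V$. Then $h(M)\leqq p+q-1$.

Proof. The space $S=\{(u,v)\in U\times V:u(c)=v(c)\}$ has dimension $p+q-1$, and $M$ may be regarded as a subspace of it. We shall deform $S$ into a Haar space while leaving $M$ fixed.

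Obtain $g_1,\dots,g_{q-1}$ from § 7 for $U$ and $X=[a,c]$. Subtracting elements of $U$, arrange that $g_j(c)=0$. If $Z\subset[a,c)$ has $p+j$ points and $I_Z$ denotes interpolation from $U_j$, then $(g_{j+1}-I_Zg_{j+1})(c)$ is non-zero. By connectedness its sign does not depend on $Z$. Changing the signs of the $g_j$ if necessary, we have
$$(g_{j+1}-I_Zg_{j+1})(c)>0 .\tag{1}$$

In the interval of $V$ select $z_1<\dots<z_{q-1}$, all outside $[c,b]$ and on the same side of it. Put $\kappa=1$ if they are on the left, and $\kappa=(-1)^{q-1}$ if they are on the right. Define
$$\mu_j(v)=\sum_{i=1}^{q-1}i^{\,j-1}v(z_i)\qquad(1\leqq j\leqq q-1).$$
Since $M$ contains no non-zero pair $(0,v)$, there are linear functionals $\alpha_j$ on $S$ which vanish on $M$ and satisfy $\alpha_j(0,v)=-\kappa\mu_j(v)$ whenever $v(c)=0$. Define functions $h_1,\dots,h_{p-1}$ and functionals $\beta_1,\dots,\beta_{p-1}$ by the mirror image of this construction, exchanging the roles of $U$ and $V$. For $s=(u,v)\in S$ and $\varepsilon>0$ put
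$$T_\varepsilon s=\begin{cases}u+\sum_j\varepsilon^j\alpha_j(s)\,g_j&\text{on }[a,c],\\[2pt] v+\sum_j\varepsilon^j\beta_j(s)\,h_j&\text{on }[c,b].\end{cases}$$
This function is continuous, and $T_\varepsilon$ is the identity on $M$. It suffices to show that, for small $\varepsilon$, no $T_\varepsilon s$ with $s\neq0$ has $p+q-1$ zeros.

Suppose the contrary for a sequence $\varepsilon\to0$ and corresponding elements $s=(u,v)$ of norm $1$, converging to $s^*=(u^*,v^*)$. Of $p+q-1$ zeros, either at least $p$ lie in $[a,c]$ or at least $q$ lie in $[c,b]$. By symmetry and passage to a subsequence, assume that $p+r$ of them lie in $[a,c]$ and $q-1-r$ in $(c,b]$, with $r$ fixed and $0\leqq r\leqq q-1$. The contradiction will be reached in three steps.

(i) For $0\leqq j\leqq r$, interpolate $T_\varepsilon s$ from $U_j$ at $p+j$ of its zeros in $[a,c]$. By § 7 (ii),
$$0=u+\sum_{i\leqq j}\varepsilon^i\alpha_i(s)g_i+O(\varepsilon^{j+1}),$$
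the remainder being an element of $U_j$. Hence $u=O(\varepsilon)$, and $\alpha_j(s)=O(\varepsilon)$ for $1\leqq j\leqq r$. Consequently $u^*=0$, $v^*\neq0$, $v^*(c)=0$, and $\mu_1(v^*)=\dots=\mu_r(v^*)=0$.

The numbers $y_i=v^*(z_i)$ are not all zero, since $V$ is Haar. Put $\nu=\operatorname{var}y$. Let $z$ be the last $z_i$ with $y_i\neq0$, and let $\eta$ be the sign of $v^*(z)$. There is a monic polynomial $P$ of degree $\nu$ such that $P(i)y_i$ has sign $\eta$ whenever $y_i\neq0$. Thus $\sum P(i)y_i$ has sign $\eta$. It follows that $r\leqq\nu\leqq q-2$, and that if $\nu=r$ then $\mu_{r+1}(v^*)$ has sign $\eta$.

(ii) Let $w\in V$ interpolate $T_\varepsilon s$ at $q$ nodes of $[c,b]$, among which are $c$ and the $q-1-r$ zeros in $(c,b]$. By § 7 (ii), $w=v+O(\varepsilon)$, so that $w\to v^*$. For small $\varepsilon$, therefore, $w$ has $\nu$ further zeros lying between $z_1$ and $z$. Since $V$ is Haar, $\nu=r$, and these $q-1$ points are all the zeros of $w$.

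If $z<c$, none of these zeros lies in $[z,c]$. If $z>b$, all of them lie in $(c,z)$, and $w$ changes sign at each. In both cases $(T_\varepsilon s)(c)=w(c)$ is non-zero and has sign $\kappa\eta$.

(iii) In particular, $c$ does not belong to the set $Z$ of the $p+r$ zeros in $[a,c]$. Interpolate $T_\varepsilon s$ from $U_{r+1}$ on $Z\cup c$. The interpolant vanishes on $Z$, so it equals $\vartheta\,(g_{r+1}-I_Zg_{r+1})$, where $\vartheta$ is its coefficient of $g_{r+1}$. By § 7 (ii),
$$\vartheta=\varepsilon^{r+1}\bigl(\alpha_{r+1}(s)+O(\varepsilon)\bigr).$$
Now $\alpha_{r+1}(s^*)=-\kappa\mu_{r+1}(v^*)$ has sign $-\kappa\eta$. By (1), $(T_\varepsilon s)(c)$ has sign $-\kappa\eta$ for small $\varepsilon$. This contradicts (ii). Q.E.D.

**§ 9. Theorem.** Let $M\subset C[a,b]$ have dimension $n$ and no common zero. The following statements are equivalent.

(i) $M$ is contained in a finite dimensional Haar subspace of $C[a,b]$.

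(ii) There exist $a=c_0<\dots<c_k=b$ such that $M$ is Haar on each $(c_{i-1},c_i)$.

When (ii) holds, $h(M)\leqq2k(n-1)+1$. If, furthermore, on each $[c_{i-1},c_i]$ the space $M$ is the restriction of an $n$-dimensional Haar space on an interval extending beyond both ends, then $h(M)\leqq k(n-1)+1$.

Proof. (i)→(ii). Join $M$ to the Haar space by a chain of subspaces whose dimensions increase by one. None of them has a common zero. If a member of the chain is Haar on an open interval, the next smaller member satisfies the hypothesis of § 6 on that interval. Descending the chain, we obtain (ii).

(ii)→(i). If $n=1$, then $M$ is itself Haar. Let $n\geqq2$, and assume first the additional hypothesis. Use the Haar space belonging to the first piece to extend the elements of $M$ to the left of $a$. We claim that for each $i$ there is an $a_i<a$ such that the extended $M$ lies in a Haar space of dimension at most $i(n-1)+1$ on $[a_i,c_i]$. This is true for $i=1$. To pass from $i$ to $i+1$, select $a_{i+1}\in(a_i,a)$ and apply § 8 to $[a_{i+1},c_i]$ and $[c_i,c_{i+1}]$. The case $i=k$ gives the second bound. Observe that the argument requires only that the first piece be extendible to the left, and each of the others on at least one side.

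In the general case bisect every piece, and let $e$ be the midpoint of the first. By § 5, $M$ is Haar on a compact interval extending each closed half beyond the midpoint. In particular, $[e,c_1]$ is extendible to the left by $M$ itself. The preceding argument, applied to the last $2k-1$ halves, places $M$ in a Haar space of dimension at most $(2k-1)(n-1)+1$ on some $[e',b]$ with $e'<e$. One more application of § 8, to $[a,e]$ and $[e,b]$, gives $h(M)\leqq2k(n-1)+1$.

**§ 10. Example.** The second bound in § 9 is best possible for all $k$ and all $n\geqq2$. Let $M$ consist of the homogeneous polynomials of degree $n-1$ in $\cos\frac t2$ and $\sin\frac t2$. It is Haar on every interval of length less than $2\pi$. For small $\delta>0$, divide $[0,2\pi k-\delta]$ into $k$ equal pieces. The hypothesis of § 9 is fulfilled, and the element $\cos\frac{(n-1)t}2$ has $k(n-1)$ zeros. Hence $h(M)=k(n-1)+1$.

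**§ 11. Lemma.** Let $2\leqq q\leqq n-1$ and $K=\min(2q-2,\,2n-2q-1)$. There exist polynomials $\psi_1=1,\psi_2,\dots,\psi_n$ and a set $\Sigma$ of $K+1$ real numbers with the following properties.

(i) $\psi_n-1$ alternates on $\Sigma$.

(ii) If $0\leqq\alpha<\beta\leqq n$ and $s_1<\dots<s_{\beta-\alpha}$ belong to $\Sigma$, then the determinant of $(\psi_i(s_l))$, $\alpha<i\leqq\beta$, is non-zero and has sign $(-1)^{e_q(\alpha,\beta)}$, where
$$e_q(\alpha,\beta)=\chi(\alpha+\beta\geqq2q)+\chi(\beta\geqq q)+\sum_{m=q+1}^{n-1}\bigl(\chi(\beta\geqq m)-\chi(\alpha\geqq m)\bigr).$$

Proof. We use the parametrization of a matrix by its initial minors which is familiar in total positivity (see [*10*]), but allow some parameters to be negative. The signs of the parameters will secure (ii), and their moduli will secure (i).

(1) *The parameters.* For $0\leqq k<i\leqq n$, attach a non-zero weight $\rho_k(i)$ to the interval $[i-k-1,\,i]$. For $x\in E_n$ define
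$$x^0_i=\rho_0(i)\,x_i,\qquad x^k_i=\rho_k(i)\sum_{l\geqq i}x^{k-1}_l\quad(k<i\leqq n),\qquad L_k(x)=\sum_{i>k}x^k_i .$$
Denoting the unit vectors by $\mathbf e_i$, put $\psi_i(s)=\sum_{k=0}^{n-1}L_k(\mathbf e_i)s^k$. Let $\Delta(\alpha,\beta)$ be the determinant of $(L_k(\mathbf e_i))$, where $0\leqq k<\beta-\alpha$ and $\alpha<i\leqq\beta$.

We claim that $\Delta(\alpha,\beta)$ is the product of the weights of all intervals contained in $[\alpha,\beta]$. To see this, remove the factors $\rho_0(i)$ from the columns. The first row then consists of ones. Replace each column but the first by its difference from the preceding one. The first row becomes $(1,0,\dots,0)$, and $x^0=\mathbf e_i-\mathbf e_{i-1}$ yields $x^1=\rho_1(i)\mathbf e_i$. There remains a determinant of the same form, beginning with $k=1$ and having $\alpha+1<i\leqq\beta$. The claim follows by repetition.

(2) *The signs.* Make negative the weights of the intervals in the chain
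$$[q-1,q]\subset[q-1,q+1]\subset[q-2,q+1]\subset[q-2,q+2]\subset\cdots,$$
so far as these lie in $[0,n]$, and the weights of $[m-1,m]$ for $q<m\leqq n-1$. Make all other weights positive.

If $\alpha\leqq q\leqq\beta$, the number of members of the chain within $[\alpha,\beta]$ is
$$\min(q-\alpha,\ \beta-q+1)+\min(q-\alpha,\ \beta-q),$$
and otherwise it is zero. This number is odd exactly when $\beta\geqq q$ and $\alpha+\beta<2q$. The other negative intervals are counted by the sum in $e_q$. Hence $\Delta(\alpha,\beta)$ has sign $(-1)^{e_q(\alpha,\beta)}$.

(3) *The moduli.* Put $\rho_0(1)=\rho_0(n)=1$, so that $\psi_1=1$. Take $x=\mathbf e_n-\mathbf e_1$. We shall arrange that $L_k(x)=0$ for $0\leqq k<K$. For $1\leqq k<K$, the only negative weight $\rho_k(i)$ occurs at $i=q+\lceil k/2\rceil$, and the definition of $K$ ensures that $k+1<i<n$. So the first and last weights at level $k$ are positive.

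At each even level $k$ we shall also arrange that the tail sums $\sum_{l\geqq i}x^k_l$, for $k+1<i\leqq n$, are positive. This and $L_k(x)=0$ both hold for $k=0$.

Let $k<K$ be odd. The entries $x^k_i$ have the signs of their weights, and both signs occur. Choose the moduli so that the entries sum to zero. The first and last entries are positive.

Let $k<K$ be even and positive. The tail sums of $x^{k-1}$ at $i=k+1$ and at $i=n$ are $-x^{k-1}_k<0$ and $x^{k-1}_n>0$. Choose $\rho_k(n)$ so that $x^k_n=1$. Choose the interior weights so small that the interior entries have moduli summing to less than $1$. Then a positive choice of $\rho_k(k+1)$ makes the total zero, and the required tail sums are positive.

Give all remaining weights modulus $1$.

(4) *The points.* By (3), $\psi_n-1$ has a zero of order at least $K$ at the origin. It is not identically zero, since $\Delta(0,n)\neq0$. The determinant in (ii), divided by $\prod_{l<l'}(s_{l'}-s_l)$, is a polynomial in the $s_l$ and in the coefficients of the $\psi_i$. It equals $\Delta(\alpha,\beta)$ when all $s_l=0$. Hence there is a $\delta>0$ such that (ii) holds for all points of $(-\delta,\delta)$, and continues to hold after any sufficiently small change in the coefficients of $\psi_n$. Make such a change by splitting the zero of $\psi_n-1$ at the origin into simple real zeros in $(-\delta,\delta)$. Then $\psi_n-1$ alternates at $K+1$ points of this interval, and these form $\Sigma$.

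**§ 12. Lemma.** For $n\geqq4$ there is a matrix $A$ of rank $n$, with $n$ columns, having the following properties.

(i) $\operatorname{var}Ax\leqq n$ for all $x$.

(ii) The first column is positive.

(iii) The rows fall into $n-2$ consecutive blocks, the $j$-th having $K_j+1$ rows. In each block the ratio of the last column to the first is alternately above and below a constant. Moreover,
$$\sum_j(K_j-1)=\tfrac12(n-2)(n-3).$$

Proof. For $1\leqq j\leqq n-2$ apply § 11 with $q=q_j=n-j$, obtaining $K_j$, $\psi^j_i$ and $\Sigma_j$. With $R$ a large number, let the $j$-th block consist of the rows
$$\bigl(R^{j}\psi^j_1(s),\ R^{2j}\psi^j_2(s),\ \dots,\ R^{nj}\psi^j_n(s)\bigr)\qquad(s\in\Sigma_j),$$
in the order of increasing $s$. As $q$ runs from $2$ to $n-1$, the number $\min(2q-3,\,2n-2q-2)$ takes each of the values $0,1,\dots,n-3$ once. This gives (ii) and (iii). The number of rows is $\frac12(n-2)(n+1)\geqq n$.

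Consider a set $I$ of $n$ rows, of which $p_j$ belong to the first $j$ blocks; thus $p_0=0$ and $p_{n-2}=n$. Expand the minor on $I$ along the blocks by Laplace's rule. A term which assigns column $i$ to block $j(i)$ contains $R$ to the power $\sum_i i\,j(i)$. This power is greatest for exactly one term, that in which $j(i)$ is non-decreasing. In that term, block $j$ receives the columns $p_{j-1}<i\leqq p_j$. By § 11 (ii), for large $R$ all $n\times n$ minors are non-zero, and $\sigma(I)=(-1)^E$ with $E=\sum_je_{q_j}(p_{j-1},p_j)$. Blocks which contribute no row cause no exception, since $e_q(\alpha,\alpha)$ is even.

For each $i$, the terms of $E$ which compare a single $p_j$ with $q_i$ telescope:
$$\chi(p_i\geqq q_i)+\sum_{j>i}\bigl(\chi(p_j\geqq q_i)-\chi(p_{j-1}\geqq q_i)\bigr)=\chi(n\geqq q_i)=1 .$$
Therefore
$$E=n-2+\sum_j\chi(p_{j-1}+p_j\geqq2q_j).\tag{1}$$

We now verify (ii) of § 4. Fix $n-1$ rows, of which $P_j$ belong to the first $j$ blocks, and put $S_j=P_{j-1}+P_j$. Let one more row move downward through the matrix. Then $p_{j-1}+p_j$ is non-increasing and takes its values among $S_j$, $S_j+1$, $S_j+2$. The $j$-th term in (1) thus changes at most once, and only if $2q_j-S_j$ equals $1$ or $2$. But $2q_j-S_j$ decreases by at least $2$ when $j$ increases by $1$. Hence at most one term changes, and $\sigma$ changes sign at most once. By § 4, (i) holds.

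**§ 13. Theorem.** For $n\geqq2$, let $H(n)$ be the supremum of $h(M)$ over all $n$-dimensional subspaces $M$ of $C[a,b]$ which satisfy the rank condition and have no common zero. Then
$$2+\tfrac14(n-2)(n-3)\leqq H(n)\leqq2n^2-1 .$$

Proof. By § 6, statement (ii) of § 9 holds with $k\leqq n+1$. Hence $h(M)\leqq2(n+1)(n-1)+1=2n^2-1$.

The lower bound is trivial for $n<4$. For $n\geqq4$ take the matrix $A$ of § 12, with $N$ rows. We may assume $[a,b]=[1,N]$. Let $f_1,\dots,f_n$ result from the columns of $A$ by the smoothing of § 3 C, and let $M$ be their span. By § 12 (i) and § 3 C, $M$ has dimension $n$ and satisfies the rank condition. Since $f_1>0$, it has no common zero. Take $\tau$ so large that, at the integers belonging to each block, $f_n/f_1$ is alternately above and below the constant of § 12 (iii).

Let $U\supset M$ be Haar on $[1,N]$. The restrictions of its elements to $1,\dots,N$ form a subspace of $E_N$ of dimension $D=\min(\dim U,N)\geqq4$. Every vector in this subspace has at most $D-1$ changes of sign. Apply § 3 C to the subspace, with a new $\tau$. We obtain a $D$-dimensional space of analytic functions whose non-zero elements have at most $D-1$ zeros, counting multiplicities. The Wronskian of a basis therefore never vanishes, and the space is the solution space of an equation to which § 3 D applies.

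Let $F_1>0$ and $F_n$ be the elements of this space which arise from $f_1$ and $f_n$. If the new $\tau$ is large, $F_n/F_1$ is still alternately above and below a constant at the $K_j+1$ integers of the $j$-th block. Its derivative has at least $K_j-1$ zeros between the first and last of them. These are zeros of the Wronskian of $F_1$ and $F_n$. By § 3 D,
$$\tfrac12(n-2)(n-3)\leqq2(D-2)\leqq2(\dim U-2).$$
Q.E.D.

The space $M$ just constructed is not pathological. After multiplication by $e^{\tau t^2}$ and the change of variable $s=e^{2\tau t}$, neither of which affects $h(M)$, it consists of polynomials.

**§ 14. Examples.** *A.* If $n+1$ zeros are permitted instead of $n$, then $h(M)$ may be infinite for every $n\geqq2$, although $1\in M$.

Define $y$ on $[0,1]$ as follows. Put $y(0)=0$, and divide each interval $[2^{-i-1},2^{-i}]$ into three equal parts. Let $y$ fix the two end points, exchange the two points of division, and be linear in between. Then $y$ is continuous, takes no value more than three times, and is monotone on no interval $(0,\delta)$. Let $Y^{(n-2)}=y$, and let $M$ be spanned by $1,t,\dots,t^{n-2},Y$. By ROLLE's theorem, no non-zero element has more than $n+1$ zeros.

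If $M$ were Haar on $(0,\delta)$, the divided differences of $Y$ of order $n-1$ would have one sign there. Those of order $n-2$ would then be monotone in the nodes, and in the limit $y$ would be monotone. Hence $h(M)=\infty$ by § 9. The planar version of this example, a convex arc with many small dents, is noted in [*7*].

*B.* The exclusion of common zeros cannot be dropped from § 9 or from the upper bound $h(M)\leqq2n^2-1$. Let $f(t)=t\,(2+\sin t^{-1})$ on $(0,1]$, with $f(0)=0$. Let $M$ consist of the products of $f$ with the polynomials of degree less than $n$. Then $M$ satisfies the rank condition and is Haar on $(0,1)$.

A Haar space containing $M$ would contain a function $g$ with $g(0)=1$. The span of $f$ and $g$ has no common zero, so by § 9 it would be Haar on some $(0,\delta)$. Thus $f/g$ would be monotone near $0$. But at successive points where $\sin t^{-1}=1$ and $\sin t^{-1}=-1$, the ratios of consecutive values of $f/g$ tend alternately to $3$ and $\frac13$. Hence $h(M)=\infty$.

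## References

[1] Cheney, E. W., and A. A. Goldstein: Newton's Method for Convex Programming and Tchebycheff Approximation. Numerische Mathematik **1**, 253—268 (1959).

[2] Kurshan, R. P., and B. Gopinath: Embedding an Arbitrary Function into a Tchebycheff Space. J. Approx. Theory **21** (1977).

[3] Zalik, R. A.: Embedding a Function into a Haar Space. J. Approx. Theory **55** (1988).

[4] Zielke, R.: Alternation Properties of Tchebyshev-Systems and the Existence of Adjoined Functions. J. Approx. Theory **10** (1974).

[5] Zalik, R. A.: Existence of Tchebycheff Extensions. J. Math. Anal. Appl. **51** (1975).

[6] Mandelshtam, Y., D. Pavlov and E. Pratt: Combinatorics of $m=1$ Grasstopes. arXiv:2307.09603.

[7] Bárány, I., J. Matoušek and A. Pór: Curves in $\mathbb R^d$ Intersecting Every Hyperplane at Most $d+1$ Times. J. Eur. Math. Soc. **18** (2016). arXiv:1309.1147.

[8] Saldanha, N., B. Shapiro and M. Shapiro: Grassmann Convexity and Multiplicative Sturm Theory, Revisited. Moscow Math. J. **21** (2021). arXiv:1902.09741.

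[9] Karlin, S., and W. J. Studden: Tchebycheff Systems: With Applications in Analysis and Statistics. New York 1966.

[10] Fomin, S., and A. Zelevinsky: Total Positivity: Tests and Parametrizations. Math. Intelligencer **22**, 23—33 (2000).
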